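\documentclass[10pt]{amsart}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage[a4paper, total={6in, 9in}]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dB}{d_{\mathcal{B}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\dist}{\mathrm{dist}}

\title[From Local Normalization to Ricci Flow]{From Local Normalization to Ricci Flow: Speed and Scaling Limit of the Decentralized Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

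\begin{abstract}
This paper studies the Decentralized Random Walk of Aletti and Naldi, an agent that normalizes the column and the row of the vertex it occupies and then moves according to the updated weights. The weights are known to become doubly stochastic in the limit. For reversible initial weights, we describe how, and how fast, balance is reached. Under a boundedness condition that every sufficiently lazy reversible chain satisfies, the whole infinite trajectory has relative entropy $O(N(1+R))$ with respect to the balanced chain, where $N$ is the number of vertices and $R$ is the depth of the initial energy landscape. The visits therefore become uniform in $O(N(1+R)/\lambda)$ steps, where $\lambda$ is the spectral gap of the balanced chain, and the factor $N/\lambda$ is optimal. On graphs that approximate a closed manifold, the scaling factors converge on this time scale to a time change of the logarithmic diffusion equation. On the two-dimensional torus, a single memoryless agent thus carries out Hamilton's Ricci flow.
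\end{abstract}

\maketitle

\section{Introduction}

To scale a nonnegative square matrix $W_0$ to doubly stochastic form is to find positive diagonal matrices $D_1,D_2$ for which all the rows and columns of $B=D_1W_0D_2$ sum to one. Sinkhorn (1964) and Sinkhorn and Knopp (1967) determined when this is possible, and showed that $B$ is reached by normalizing all the rows and all the columns in turn \cite{Sinkhorn64,SK67}. The history of the problem is surveyed in \cite{Idel}. When $W_0$ holds the edge weights of a network, scaling turns a biased random walk into one that spends equal time at every vertex.

Aletti and Naldi (2025) showed that one moving agent can do this job \cite{AN}. Their \emph{Decentralized Random Walk} (DRW) normalizes the incoming and the outgoing weights of its current vertex, and then leaves along an edge drawn from the new weights. If the entries of $W_0$ that lie on positive diagonals form an irreducible matrix, the weights converge to a doubly stochastic matrix and the visit frequencies become uniform \cite[Theorem~4.2]{AN}. That theorem does not say how long this takes, or what the weights look like along the way. Both questions are delicate because the weights choose their own update schedule: the vertices that are least likely to be visited are also the least likely to be repaired.

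Several lines of work bear on these questions.

\textbf{Entropy projection} interprets each normalization as a Kullback--Leibler projection \cite{Csiszar}, and gives convergence under very general update orders \cite{BB}. Rates are available for alternating and greedy orders \cite{FL,AWR,Wang}, and for a distributed scheme run by all the nodes \cite{DGH}. These results do not control the waiting times of a schedule that the matrix generates through a random walk.

\textbf{History-dependent samplers} also modify their transition probabilities as they move. Examples are the Wang--Landau method \cite{WL} and self-repellent walks \cite{DHE,EL,DA}. They penalize the states or edges that have been used often. The DRW counts no visits, and a visit to a balanced vertex changes nothing.

\textbf{Continuum limits} of the alternating algorithm were found by Berman (2020) and developed by Deb, Kim, Pal and Schiebinger \cite{Berman,DKPS}. Berman obtains a parabolic Monge--Amp\`ere equation, which on a real torus can be read as a K\"ahler--Ricci flow of invariant metrics on a complex torus. There the iteration is deterministic, and the nonlinearity comes from exponentially large scaling factors. The equation $\partial_\sigma\varrho=\Delta\log\varrho$, which is the Ricci flow of the metric $\varrho\,|dx|^2$ in dimension two \cite{Hamilton}, is also known as a limit of kinetic models \cite{LT}.

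\textbf{Averaging principles} for a single particle that reshapes its environment were proved for growth models by Dembo, Groisman, Huang and Sidoravicius (2021), and by Dembo and Yang \cite{DGHS,DY}. In those models each update adds a small smooth bump. An update of the DRW changes one vertex, and it has no small step size.

\smallskip

We work with reversible weights, that is, with a walk in an energy landscape $-\log\pi$ of depth $R=\log(\max\pi/\min\pi)$. Our first result, Theorem~\ref{thm:entropy}, bounds by $CN(1+R)$ the relative entropy of the entire trajectory of the DRW with respect to the Markov chain $B$, where $N$ is the number of vertices. It assumes that normalizations keep the diagonal of the matrix comparable to that of $B$, which holds for every reversible chain once it is made lazy enough. The cover time and the equidistribution time of the DRW then obey bounds that are linear in $R$, while the unmodified walk may need a time exponential in $R$.

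The main result, Theorem~\ref{thm:limit}, identifies the evolution of the weights. On a graph that approximates a closed manifold with steps of length $h$, let $\varrho$ be the ratio between the row and the column scaling factors after $\tau N/h^2$ steps. As $h\to0$, this random function becomes deterministic and solves
\[
\partial_\tau\varrho=\frac{\kappa}{\int\varrho^{-1}}\,\Delta\log\varrho ,
\]
with an explicit constant $\kappa$. On a flat two-dimensional torus this is the Ricci flow, up to a change of clock. The scaling factors are bounded here, and in this regime a formal expansion of the alternating algorithm gives only the heat equation for $\log\varrho$. The nonlinearity is produced by the agent, which updates each point with a frequency proportional to $1/\varrho$.

To our knowledge, these are the first quantitative bounds of this kind and the first scaling limit for the DRW. Both rest on a telescoping identity that expresses the change of the weights through increments along the path of the agent. The passage to the limit follows the usual scheme of a martingale identity, a replacement lemma and uniqueness \cite{KL}. Non-reversible weights are not covered, and Remark~\ref{rem:traps} shows that the time bounds fail for them in general.

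The second section introduces the scaling potentials and the telescoping identity. The third proves the entropy bound and then the scaling limit. The fourth contains two applications, to the time needed to balance a network and to the Ricci flow on surfaces.

\section{Reversible graphs and scaling potentials}

Let $V$ be a set of $N\geq2$ vertices. A weighted directed graph on $V$ is identified with its nonnegative matrix $W$. As in \cite{AN}, we measure its imbalance by
\[
W^{(r)}_x=\sum_yW(x,y)-1,\qquad W^{(c)}_x=\sum_yW(y,x)-1,\qquad
\dB(W)=\sum_x\big(|W^{(r)}_x|+|W^{(c)}_x|\big).
\]

\begin{defn}[Reversible weights]
An irreducible nonnegative matrix $W$ with positive diagonal entries is \emph{reversible} if $\pi(x)W(x,y)=\pi(y)W(y,x)$ for some positive probability vector $\pi$. Its \emph{depth} is $R=\log(\max\pi/\min\pi)$.
\end{defn}

A reversible matrix has total support, since a positive entry $(x,y)$ lies on the positive diagonal of the permutation that exchanges $x$ and $y$. By the theorem of Sinkhorn and Knopp \cite{SK67}, it has exactly one doubly stochastic scaling $B$. Since $W^\top$ is a scaling of $W$, uniqueness gives $B=B^\top$. We write
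\[
W(x,y)=B(x,y)\,e^{u(x)-v(y)},
\]
call $u,v$ the \emph{potentials} of $W$, and set
\[
s=u+v,\qquad \rho=e^{s},\qquad q=e^{(u-v)/2},\qquad \theta_x=B(x,x).
\]
The symmetry of $B$ gives
\begin{equation}\label{eq:basic}
W(x,y)\rho(y)=W(y,x)\rho(x),\qquad \sqrt{W(x,y)W(y,x)}=B(x,y)q(x)q(y).
\end{equation}
Thus $\pi$ is proportional to $1/\rho$, and $R=\max s-\min s$.

\subsection{Normalization of the potentials}
The operators $T^{(r)}_x$ and $T^{(c)}_x$ divide row $x$ and column $x$, respectively, by their sums. They preserve reversibility and the matrix $B$, and each changes one value of one potential:
\begin{equation}\label{eq:update}
T^{(c)}_x:\ v(x)\leftarrow\log\sum_yB(x,y)e^{u(y)},\qquad
T^{(r)}_x:\ u(x)\leftarrow-\log\sum_yB(x,y)e^{-v(y)}.
\end{equation}
With $\psi(z)=e^z-1-z\geq0$, the usual entropy functional of matrix scaling is
\[
\Phi(W)=\sum_{x,y}B(x,y)\,\psi\big(u(x)-v(y)\big)=\sum_{x,y}W(x,y)-N-\sum_x\big(u(x)-v(x)\big).
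\]

\begin{lem}\label{lem:mono}
Normalize a row or a column whose sum is $m$. Then:
\begin{enumerate}
\item[(i)] an interval that contains all the values of $u$ and $v$ still does so;
\item[(ii)] $\Phi$ decreases by $\psi(\log m)$;
\item[(iii)] $\dB$ does not increase.
\end{enumerate}
\end{lem}
\begin{proof}
The new value in \eqref{eq:update} is a mean of old values, which gives (i). The second expression for $\Phi$ changes by $1-m+\log m$, which gives (ii). Statement (iii) is part of \cite[Proposition~2.2]{AN}: the error $|m-1|$ is removed, and the sums in the other direction change by $|m-1|$ in total.
\end{proof}

\begin{defn}[Tame weights]
A reversible matrix $W_0$ is \emph{$K$-tame} if $W_0$, and every matrix $W$ obtained from it by finitely many normalizations, satisfy $e^{-K}\leq W(x,x)/\theta_x\leq e^K$ for all $x$. Equivalently, $|u-v|\leq K$ for all these matrices.
\end{defn}

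The second criterion below puts no restriction on the depth or on the graph.

\begin{lem}\label{lem:tame}
Let $W_0$ be reversible, with potentials $u_0,v_0$.
\begin{enumerate}
\item[(i)] If all the values of $u_0$ and $v_0$ lie in an interval of length $K$, then $W_0$ is $K$-tame.
\item[(ii)] If $\dB(W_0)\leq1/2$ and $\min_xW_0(x,x)\geq\vartheta$, where $0<\vartheta\leq1$, then $W_0$ is $K$-tame with $K=2\log(4/\vartheta)$.
\end{enumerate}
\end{lem}
\begin{proof}
Statement (i) follows from Lemma~\ref{lem:mono}(i). For (ii), let $W$ be $W_0$ or a matrix obtained from it by normalizations, so that $\dB(W)\leq1/2$. We claim that
\begin{equation}\label{eq:symsum}
\frac12\leq q(x)\sum_yB(x,y)q(y)\leq\frac32\qquad\text{for all }x.
\end{equation}
The upper bound follows from \eqref{eq:basic} and the inequality between geometric and arithmetic means. For the lower bound, let $A=\{z: s(z)\geq s(x)\}$. By \eqref{eq:basic}, $W(z,y)\geq W(y,z)$ whenever $s(z)\geq s(y)$. Hence
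\[
\sum_y\big(W(x,y)-W(y,x)\big)_+\leq\sum_{z\in A,\,y\notin A}\big(W(z,y)-W(y,z)\big)=\sum_{z\in A}\big(W^{(r)}_z-W^{(c)}_z\big).
\]
Since $x\in A$, we get
\[
\sum_y\min\{W(x,y),W(y,x)\}\geq1+W^{(r)}_x-\sum_{z\in A}\big(W^{(r)}_z-W^{(c)}_z\big)\geq1-\dB(W),
\]
and \eqref{eq:symsum} follows.

For $W_0$ we have $q_0(x)^2\geq\theta_xq_0(x)^2\geq\vartheta$. Then \eqref{eq:symsum} gives $q_0(x)^2\leq9/(4\vartheta)$, so that $\theta_x\geq4\vartheta^2/9$. For a general $W$, \eqref{eq:symsum} gives $\theta_xq(x)^2\leq3/2$, and hence $q\leq2/\vartheta$. The lower bound in \eqref{eq:symsum} now yields $q\geq\vartheta/4$.
\end{proof}

\subsection{Sequences of normalizations along a walk}

\begin{defn}[Decentralized Random Walk \cite{AN}]
Given $W_0$ and a starting vertex $X_1$, for $t\geq1$ set
\[
W_t=T^{(r)}_{X_t}\big(T^{(c)}_{X_t}(W_{t-1})\big),\qquad \PP(X_{t+1}=y\mid\F_t)=W_t(X_t,y),
\]
where $\F_t=\sigma(X_1,\ldots,X_t)$. The potentials evolve by \eqref{eq:update}, and $u_t,v_t,s_t,\rho_t,q_t,\pi_t$ denote the quantities attached to $W_t$.
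\end{defn}

The two changes made at step $t$ are
\[
\xi_t=v_t(X_t)-v_{t-1}(X_t),\qquad \eta_t=u_t(X_t)-u_{t-1}(X_t).
\]
If $W_0$ is $K$-tame, every row or column sum $m$ that can occur satisfies $|\log m|\leq2K$, because normalizing that line divides a diagonal entry by $m$. By Lemma~\ref{lem:mono}(ii), along every path,
\begin{equation}\label{eq:diss}
|\xi_t|,|\eta_t|\leq2K,\qquad \sum_{t\geq1}(\xi_t^2+\eta_t^2)\leq C\,\Phi(W_0),\qquad \Phi(W_0)\leq CN,
\end{equation}
where $C$ depends only on $K$.

\begin{prop}[Telescoping identity]\label{prop:tele}
Let $F_t(x)$ be a fixed function of $x$, $u_t(x)$ and $v_t(x)$. Then, along every path,
\[
\sum_{t=1}^T\big(F_t(X_t)-F_t(X_{t+1})\big)=\sum_{y\neq X_{T+1}}F_T(y)-\sum_{y\neq X_1}F_0(y).
\]
\end{prop}
\begin{proof}
The $t$-th term equals $\sum_{y\neq X_{t+1}}F_t(y)-\sum_{y\neq X_t}F_t(y)$, and $F_t=F_{t-1}$ away from $X_t$.
\end{proof}

\section{Entropy of $(X_t)_t$ and large-scale behavior of $(W_t)_t$}

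Let $\PP$ be the law of the infinite path $(X_t)_{t\geq1}$ of the DRW, and let $\QQ$ be the law of the Markov chain with matrix $B$ and the same starting vertex.

\begin{thm}\label{thm:entropy}
Let $W_0$ be reversible and $K$-tame, with depth $R$. There is a constant $C$, depending only on $K$, such that
\[
\KL(\PP\,\|\,\QQ)\leq CN(1+R).
\]
In particular, every almost sure property of the Markov chain $B$ holds for the DRW.
\end{thm}

Two intermediate results come first. Until the theorem is proved, $C$ and $c$ denote positive constants that depend only on $K$.

Fix $t$, write $x=X_t$, and let $\langle\cdot\rangle$ be the average over $y$ with weights $B(x,y)$. Put
\[
\alpha_y=e^{u_t(x)-v_t(y)},\qquad \gamma_y=e^{u_t(y)-v_t(x)},\qquad \omega_y=\sqrt{\alpha_y\gamma_y}=q_t(x)q_t(y).
\]
Row $x$ of $W_t$ is $B(x,\cdot)\alpha$, and column $x$ is $B(x,\cdot)\gamma$. Define
\[
H_t=\big\langle(\sqrt\alpha-\sqrt\gamma)^2\big\rangle,\qquad
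J_t=\Big\langle\alpha\log\frac\alpha\gamma-\alpha+\gamma\Big\rangle,\qquad
\Omega_t=\big\langle(\omega-1)^2\big\rangle .
\]
The inequality $\log z\leq z-1$, with $z=\sqrt{\gamma/\alpha}$, gives $H_t\leq J_t$. The quantity $J_t$ compares the row with the column, and $\Omega_t$ compares their geometric mean with $B$. Each of them appears in the drift of a function of the potentials.

\begin{lem}\label{lem:step}
Let $G_t=q_t+1/q_t$. Under the hypotheses of Theorem~\ref{thm:entropy},
\begin{align}
\E\big[s_t(X_t)-s_t(X_{t+1})\mid\F_t\big]&\geq J_t-\theta_{X_t}\eta_t-C\big(\eta_t^2+|\eta_t|\sqrt{\Omega_t}\big),\label{eq:drifts}\\
\E\big[G_t(X_{t+1})-G_t(X_t)\mid\F_t\big]&\geq c\,\Omega_t-C(J_t+\eta_t^2),\label{eq:driftG}\\
\langle\alpha\log\alpha\rangle&\leq C(J_t+\Omega_t).\label{eq:stepKL}
\end{align}
\end{lem}
\begin{proof}
We drop the index $t$. By tameness, $q$ and $\omega$ lie between two positive constants.

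The row has just been normalized, so $\langle\alpha\rangle=1$. The column was normalized immediately before, and since then only its diagonal entry has changed. Hence
\begin{equation}\label{eq:eps}
\langle\gamma\rangle=1+\varepsilon,\qquad \varepsilon=\theta_xq(x)^2(1-e^{-\eta}).
\end{equation}
Expanding $H$ gives $\langle\omega-1\rangle=(\varepsilon-H)/2$. The term $y=x$ of $\Omega$ shows that $\theta_x|q(x)^2-1|\leq\sqrt\Omega$, and therefore
\begin{equation}\label{eq:epsbound}
|\varepsilon-\theta_x\eta|\leq C\big(\eta^2+|\eta|\sqrt\Omega\big),\qquad
\big|\big(q(x)^{-1}-q(x)\big)\varepsilon\big|\leq C|\eta|\sqrt\Omega .
\end{equation}
Moreover, $\alpha-\omega=\sqrt\alpha(\sqrt\alpha-\sqrt\gamma)$ and $\sqrt\alpha\leq\sqrt\omega+|\sqrt\alpha-\sqrt\gamma|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cross}
\big\langle|\alpha-\omega|\,|\omega-1|\big\rangle\leq C\big(\sqrt{H\Omega}+H\big).
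\end{equation}

The left side of \eqref{eq:drifts} is $\langle\alpha\log(\alpha/\gamma)\rangle=J-\varepsilon$, so \eqref{eq:drifts} follows from \eqref{eq:epsbound}.

For \eqref{eq:driftG} we use the identity
\[
\omega_y\big(G(y)-G(x)\big)=(\omega_y-1)\big(q(y)-q(x)\big)=\frac{(\omega_y-1)^2}{q(x)}+\Big(\frac1{q(x)}-q(x)\Big)(\omega_y-1).
\]
It implies $|G(y)-G(x)|\leq C|\omega_y-1|$. It also shows that the left side of \eqref{eq:driftG} equals
\[
\frac{\Omega}{q(x)}+\Big(\frac1{q(x)}-q(x)\Big)\frac{\varepsilon-H}2+\big\langle(\alpha-\omega)(G-G(x))\big\rangle .
\]
By \eqref{eq:epsbound} and \eqref{eq:cross}, this is at least $e^{-K/2}\Omega-C(|\eta|\sqrt\Omega+\sqrt{H\Omega}+H)$. Young's inequality and $H\leq J$ give \eqref{eq:driftG}.

Finally, $\log\alpha=\frac12\log(\alpha/\gamma)+\log\omega$ and $\log\omega\leq\omega-1$. Thus
\[
\langle\alpha\log\alpha\rangle\leq\frac{J-\varepsilon}2+\big\langle(\alpha-\omega)(\omega-1)\big\rangle+\Omega+\frac{\varepsilon-H}2 .
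\]
The terms in $\varepsilon$ cancel, and \eqref{eq:cross} gives \eqref{eq:stepKL}.
\end{proof}

\begin{prop}\label{prop:sum}
Under the hypotheses of Theorem~\ref{thm:entropy}, $\E\sum_{t\geq1}(J_t+\Omega_t)\leq CN(1+R)$.
\end{prop}
\begin{proof}
Fix $T$, and consider the finite numbers $\mathbf J=\E\sum_{t\leq T}J_t$ and $\mathbf O=\E\sum_{t\leq T}\Omega_t$. The values of $u_0$ and $v_0$ lie in an interval of length $R/2+K$. By Lemma~\ref{lem:mono}(i), all later values lie in the same interval.

For $F=s$, the right side in Proposition~\ref{prop:tele} is a difference of two sums of $N-1$ terms each, so it is at most $N(R+2K)$. In the same way,
\[
\sum_{t\leq T}\theta_{X_t}\eta_t=\sum_x\theta_x\big(u_T(x)-u_0(x)\big)\leq N(R/2+K).
\]
Summing \eqref{eq:drifts}, and using \eqref{eq:diss} and the Cauchy--Schwarz inequality, we obtain
\[
\mathbf J\leq CN(1+R)+C\sqrt{N\mathbf O}.
\]
For $F=G$, the right side in Proposition~\ref{prop:tele} has modulus at most $CN$. Summing \eqref{eq:driftG} gives $\mathbf O\leq C(N+\mathbf J)$. The two inequalities imply $\mathbf J+\mathbf O\leq CN(1+R)$, uniformly in $T$.
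\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
By the chain rule, $\KL(\PP\|\QQ)$ is the sum over $t$ of the expected relative entropies of $W_t(X_t,\cdot)$ with respect to $B(X_t,\cdot)$. The $t$-th one is $\langle\alpha\log\alpha\rangle$. Apply \eqref{eq:stepKL} and Proposition~\ref{prop:sum}. Finite relative entropy implies $\PP\ll\QQ$.
\end{proof}

\subsection{Characterization of the scaling limit}
Let $(M,g)$ be a closed connected Riemannian manifold of dimension $d$ and volume one, with Laplacian $\Delta$. The parameter $h$ tends to zero along a sequence, and constants are now independent of $h$.

\begin{defn}[Discretization]\label{defn:disc}
For each $h$, let $M$ be partitioned into $N$ cells of volume $1/N$, let $V$ contain one point of each cell, and let $B$ be a symmetric irreducible stochastic matrix on $V$. Functions on $V$ are identified with step functions on $M$. These data form a \emph{discretization} with parameters $a>0$ and $\theta\in(0,1)$ if the following hold.
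\begin{enumerate}
\item[(A1)] We have $h^{-2}\leq N\leq h^{-C}$, the cells have diameter at most $Ch$, $B(x,y)=0$ when $\dist(x,y)>Ch$, and $\max_x|\theta_x-\theta|\to0$.
\item[(A2)] For every smooth $f$, $\max_{x\in V}|h^{-2}(Bf-f)(x)-a\Delta f(x)|\to0$.
\item[(A3)] The spectral gap of $B$ is at least $ch^2$. Every uniformly bounded sequence $(f_h)_h$ with $\sum_{x,y}B(x,y)(f_h(x)-f_h(y))^2=O(Nh^2)$ is precompact in $L^2(M)$.
\item[(A4)] In the network with conductances $B$, all effective resistances are at most $C\log(1/h)$.
\end{enumerate}
\end{defn}

\begin{rem}\label{rem:lattice}
The basic example is the grid of mesh $h$ in $(\mathbb R/\mathbb Z)^d$, with $d\geq2$, $B(x,x)=\theta$ and $B(x,x\pm he_i)=(1-\theta)/(2d)$. Here $a=(1-\theta)/(2d)$. The gap and resistance bounds are classical \cite{LP}, and compactness follows from multilinear interpolation and Rellich's theorem. The one-dimensional grid is not covered.
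\end{rem}

\begin{rem}\label{rem:manifold}
Every $M$ has a discretization. Take $N=\lceil h^{-3d}\rceil$ cells of equal volume and diameter $O(N^{-1/d})=O(h^3)$, which exist by \cite{GL}. Let $\phi$ be Lipschitz, positive on $[0,1)$ and zero on $[1,\infty)$, with $\int_{\mathbb R^d}\phi(|z|)\,dz=1-\theta$. For $x\neq y$ set $B(x,y)=\phi(\dist(x,y)/h)/(Nh^d)$, and let the diagonal complete each row.

Replacing sums by integrals costs $O(h^2)$ in a row sum and $O(h^3)$ in $Bf-f$. A Taylor expansion in normal coordinates then gives (A1) and (A2), with $a=\frac1{2d}\int\phi(|z|)|z|^2dz$.

Let $E=N^{-1}\sum B(x,y)(f(x)-f(y))^2$. A smooth local average $\tilde f$ of $f$ over balls of radius $h/4$ satisfies $\|f-\tilde f\|_2^2\leq CE$ and $\|\nabla\tilde f\|_2^2\leq Ch^{-2}E$. The Poincar\'e inequality and Rellich's theorem give (A3).

For (A4), spread a unit source and a unit sink over their neighbors in proportion to $B$, at an energy cost $O(1)$. The remaining charge has squared $\ell^2$ norm $O(h^{2d})$. By the gap bound, it can be routed with energy $O(h^{2d-2})=O(1)$.
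\end{rem}

Set $\kappa=2a/(2+\theta)$. The limit equation is
\begin{equation}\label{eq:pde}
\partial_\tau\varrho=\frac{\kappa}{Z_\tau}\,\Delta\log\varrho,\qquad Z_\tau=\int_M\frac1{\varrho_\tau}.
\end{equation}
A \emph{weak solution} is a continuous map $\tau\mapsto\varrho_\tau\in L^2(M)$, bounded above and away from zero, such that for every smooth $f$
\begin{equation}\label{eq:weak}
\int_Mf\,(\varrho_\tau-\varrho_0)=\kappa\int_0^\tau\frac1{Z_{\tau'}}\Big(\int_M\log\varrho_{\tau'}\,\Delta f\Big)d\tau'.
\end{equation}

\begin{thm}\label{thm:limit}
Consider a discretization of $M$ and a positive Lipschitz function $\varrho_0$. Let
\[
W_0(x,y)=B(x,y)e^{u_0(x)-v_0(y)},\qquad u_0,\,v_0=\tfrac12\log\varrho_0+O(h)\ \text{ uniformly on }V,
\]
and start the DRW at any vertex. Equation \eqref{eq:pde} has a unique weak solution $\varrho$ with initial value $\varrho_0$, and for every $\tau_*>0$
\[
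\sup_{0\leq\tau\leq\tau_*}\big\|\rho_{\lfloor\tau N/h^2\rfloor}-\varrho_\tau\big\|_{L^2(M)}\longrightarrow0\qquad\text{in probability.}
\]
In addition, with $p_\tau=1/(Z_\tau\varrho_\tau)$, for every smooth $f$ and every $\tau>0$
\[
\frac{h^2}N\sum_{t\leq\tau N/h^2}f(X_t)\longrightarrow\int_0^\tau\Big(\int_Mf\,p_{\tau'}\Big)d\tau'\qquad\text{in probability.}
\]
\end{thm}

For example, $W_0$ may be the transition matrix with $W_0(x,y)$ proportional to $B(x,y)\varrho_0(y)^{-1/2}$, a random walk in the energy landscape $\log\varrho_0$.

The proof needs an averaging lemma, a martingale identity and a uniqueness statement. We first collect the bounds already available. By Lemma~\ref{lem:mono}(i), all the potentials are uniformly bounded. Hence $K$ and $R$ are bounded, and $\pi_t\leq C/N$. Also $\Phi(W_0)\leq CNh^2$. Define the local energy
\[
\En_t(x)=\sum_yB(x,y)\Big[\big(u_t(x)-v_t(y)\big)^2+\big(u_t(y)-v_t(x)\big)^2\Big].
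\]
Since $|\log(\alpha\gamma)|\leq C|\omega-1|$ and $|\log(\alpha/\gamma)|\leq C|\sqrt\alpha-\sqrt\gamma|$, we have $\En_t(X_t)\leq C(J_t+\Omega_t)$. Lemma~\ref{lem:mono}(ii), \eqref{eq:diss} and Proposition~\ref{prop:sum} therefore give
\begin{equation}\label{eq:apriori}
\sum_x\En_t(x)\leq CNh^2\ \text{ for all }t,\qquad
\sum_{t\geq1}(\xi_t^2+\eta_t^2)\leq CNh^2,\qquad
\E\sum_{t\geq1}\En_t(X_t)\leq CN .
\end{equation}
The first two bounds hold along every path. We will also use
\begin{equation}\label{eq:gradrho}
\sum_yB(x,y)\big(\rho_t(x)-\rho_t(y)\big)^2\leq C\,\En_t(x),
\end{equation}
which follows from $s(x)-s(y)=(u(x)-v(y))-(u(y)-v(x))$.

Fix $\tau_*$, and cut time into blocks $[t_k,t_{k+1})$, $0\leq k<n$, where
\[
L=\lceil h^{-9/4}\rceil,\qquad t_k=kL+1,\qquad n=\Big\lceil\frac{\tau_*N}{h^2L}\Big\rceil,\qquad T=nL .
\]
By (A1), $n\to\infty$ and $T\sim\tau_*N/h^2$. A block is long enough for the agent to mix, and short enough for the weights to be treated as frozen. We write $\pi(A)=\sum_x\pi(x)A(x)$.

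\begin{lem}[Averaging]\label{lem:avg}
Let $A_t:V\to\mathbb R$ be $\F_t$-measurable functions such that, for all $t,t'$ and $x$,
\begin{enumerate}
\item[(a)] $\sum_yA_t(y)^2\leq CN$;
\item[(b)] $\E\sum_{i\leq T}A_i(X_i)^2\leq CT$;
\item[(c)] $|A_t(x)-A_{t'}(x)|\leq Ch^{-1}\sum_yB(x,y)|u_t(y)-u_{t'}(y)|$.
\end{enumerate}
Then
\[
\frac1T\,\E\max_{k\leq n}\Big|\sum_{t\leq kL}A_t(X_t)-L\sum_{i<k}\pi_{t_i}(A_{t_i})\Big|\longrightarrow0 .
\]
\end{lem}
\begin{proof}
Truncating $A_t$ at $\pm\Lambda$ preserves (c). By (a) and (b), it changes the quantity to be estimated by at most $C/\Lambda$. We may therefore assume $|A_t|\leq\Lambda$ for a fixed $\Lambda$. Below, the terms $o(1)$ are deterministic and uniform in $k$.

\emph{The frozen chain.} Fix a block and condition on $\F_{t_k}$. The DRW moves from $x=X_t$ to $y$ with probability proportional to $B(x,y)e^{-v_t(y)}$. Let $P_k$ be the transition matrix given by the same rule with $v_{t_k}$ in place of $v_t$. It is the random walk with conductances $B(x,y)e^{-v_{t_k}(x)-v_{t_k}(y)}$, which are comparable to $B(x,y)$.

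Its stationary law $\nu_k(x)$ is proportional to $\pi_{t_k}(x)\big(1+(W_{t_k})^{(r)}_x\big)$. Since $|(W_t)^{(r)}_x|\leq C\sqrt{\En_t(x)}$, \eqref{eq:apriori} gives $\|\nu_k-\pi_{t_k}\|_{\TV}\leq Ch$. By comparison of Dirichlet forms, $P_k$ has spectral gap at least $ch^2$, and its holding probabilities are bounded below. From any start it is thus within $o(1)$ of $\nu_k$ after $O(h^{-2}\log(1/h))=o(L)$ steps. Consequently, if the block is run with $P_k$, the mean of $L^{-1}\sum_{t_k\leq t<t_{k+1}}A_{t_k}(X_t)$ is $\pi_{t_k}(A_{t_k})+o(1)$.

By (A4), Rayleigh monotonicity and the commute time identity \cite{LP}, the mean hitting times of $P_k$ are at most $CN\log(1/h)$. Start this chain at $y$, and stop it at its first visit to $y$ after at least $L$ steps. The mean number of visits to $y$ before this time is $\nu_k(y)$ times the mean duration. Hence, from any start, the mean number of visits to $y$ in $L$ steps is at most
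\[
C\big(L/N+\log(1/h)\big)\leq Ch^{-1/4}.
\]
Set $\ell=h^{-1/2}$. By Markov's inequality and the strong Markov property, the probability of more than $\ell$ visits to $y$ is at most $2\exp(-ch^{-1/4})$. As $N\leq h^{-C}$, with probability $1-o(1)$ the frozen chain visits no vertex more than $\ell$ times in the block.

\emph{Comparison with the DRW.} Let $\zeta_k$ be the first time in the block at which the number of visits to some vertex, counted from $t_k$, exceeds $\ell$. If there is none, let $\zeta_k=t_{k+1}$. Let $D_k(y)$ be the sum of $\xi_t^2+\eta_t^2$ over the visits to $y$ in the block, and let $D_k=\sum_yD_k(y)$. By \eqref{eq:apriori},
\begin{equation}\label{eq:Dk}
\frac1n\sum_{k<n}D_k\leq CLh^4 .
\end{equation}
Put $w_t=|u_t-u_{t_k}|+|v_t-v_{t_k}|$. For $t_k\leq t<\zeta_k$, the Cauchy--Schwarz inequality gives $w_t(y)^2\leq2\ell D_k(y)$. Since the columns of $B$ sum to one, also $\sum_{t_k\leq t<\zeta_k}B(X_t,y)\leq\ell$. Therefore
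\begin{equation}\label{eq:freeze}
\sum_{t_k\leq t<\zeta_k}\sum_yB(X_t,y)\,w_t(y)^2\leq2\ell^2D_k .
\end{equation}
The relative entropy of $W_t(X_t,\cdot)$ with respect to $P_k(X_t,\cdot)$ is at most their $\chi^2$ divergence, which is at most $C\sum_yB(X_t,y)w_t(y)^2$.

Let $\delta_k$ be the total variation distance, given $\F_{t_k}$, between the laws of $(X_t)_{t_k\leq t\leq\zeta_k}$ under the DRW and under $P_k$. The chain rule, Pinsker's inequality and \eqref{eq:freeze} give $\delta_k^2\leq C\ell^2\,\E[D_k\mid\F_{t_k}]$. By \eqref{eq:Dk},
\begin{equation}\label{eq:delta}
\frac1n\sum_{k<n}\E\,\delta_k\leq C\ell\sqrt{Lh^4}\leq Ch^{3/8}.
\end{equation}

\emph{Conclusion.} The event $\{\zeta_k<t_{k+1}\}$ and the variable $S_k=L^{-1}\sum_{t_k\leq t<\zeta_k}A_{t_k}(X_t)$ are determined by the stopped path, and $|S_k|\leq\Lambda$. Our estimates for the frozen chain thus give, for the DRW,
\[
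\PP(\zeta_k<t_{k+1}\mid\F_{t_k})\leq\delta_k+o(1),\qquad
\big|\E[S_k\mid\F_{t_k}]-\pi_{t_k}(A_{t_k})\big|\leq2\Lambda\delta_k+o(1).
\]
By (c), \eqref{eq:freeze} and the Cauchy--Schwarz inequality,
\[
\Big|\frac1L\sum_{t_k\leq t<t_{k+1}}A_t(X_t)-S_k\Big|\leq\Lambda\mathbf 1_{\{\zeta_k<t_{k+1}\}}+Ch^{-1}\ell\sqrt{D_k/L}.
\]
By \eqref{eq:Dk}, the average of the last term over $k$ is at most $C\ell h=Ch^{1/2}$. Finally, the variables $S_k-\E[S_k\mid\F_{t_k}]$ are bounded martingale differences. By Doob's inequality, the largest modulus of their partial sums has mean $O(\sqrt n)=o(n)$. Adding these errors over the blocks and using \eqref{eq:delta} proves the lemma.
\end{proof}

The next result turns the first identity in \eqref{eq:basic} into an approximate conservation law for $\rho$.

\begin{prop}\label{prop:weak}
For every smooth $f$, in probability,
\[
\max_{k\leq n}\bigg|\int_Mf\,(\rho_{kL}-\rho_0)-\kappa\,\frac{Lh^2}N\sum_{i<k}\frac{\int_M\log\rho_{t_i}\,\Delta f}{\int_M1/\rho_{t_i}}\bigg|\longrightarrow0 .
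\]
\end{prop}
\begin{proof}
Apply Proposition~\ref{prop:tele} to $F_t=f\rho_t$, and define
\[
j_t(x)=\sum_yW_t(y,x)\big(f(x)-f(y)\big).
\]
With $x=X_t$, and with $\varepsilon_t$ as in \eqref{eq:eps}, identity \eqref{eq:basic} gives
\[
\E\big[F_t(X_t)-F_t(X_{t+1})\mid\F_t\big]=\rho_t(x)\Big(f(x)-\sum_yW_t(y,x)f(y)\Big)=\rho_t(x)j_t(x)-f(x)\rho_t(x)\varepsilon_t .
\]
The last term telescopes up to a quadratic error, because
\[
\rho_t(x)\varepsilon_t=\theta_xe^{2u_t(x)}(1-e^{-\eta_t})=\frac{\theta_x}2\big(e^{2u_t(x)}-e^{2u_{t-1}(x)}\big)+O(\eta_t^2).
\]
Setting $m_t(y)=\rho_t(y)+\frac12\theta_ye^{2u_t(y)}$, we obtain
\[
\sum_yf(y)\big(m_t(y)-m_0(y)\big)=\sum_{i\leq t}(\rho_ij_i)(X_i)+\mathcal M_t+O(1+Nh^2),
\]
where $\mathcal M$ is a martingale. By \eqref{eq:gradrho}, its $t$-th increment has conditional variance at most $C(h^2+\En_t(X_t))$. Doob's inequality and \eqref{eq:apriori} give $\E\max_{t\leq T}\mathcal M_t^2\leq CN$.

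The diagonal terms of $\En_t$ show that $\|u_t-v_t\|_{L^2}\leq Ch$. Hence $m_t-(1+\theta/2)\rho_t\to0$ in $L^2$, uniformly in $t$. Dividing by $N$ and putting $A_t=h^{-2}\rho_tj_t$, we conclude that
\begin{equation}\label{eq:mart}
\max_{t\leq T}\Big|\Big(1+\frac\theta2\Big)\int_Mf\,(\rho_t-\rho_0)-\frac{h^2}N\sum_{i\leq t}A_i(X_i)\Big|\longrightarrow0\qquad\text{in probability.}
\end{equation}

We check the hypotheses of Lemma~\ref{lem:avg}. By (A1) and (A2),
\[
|j_t(x)|\leq|(Bf-f)(x)|+Ch\sum_yB(x,y)\big|e^{u_t(y)-v_t(x)}-1\big|\leq Ch^2+Ch\sqrt{\En_t(x)} .
\]
Thus $A_t^2\leq C(1+h^{-2}\En_t)$, and (a) and (b) follow from the first and third bounds in \eqref{eq:apriori}. Condition (c) follows from $\theta_x\geq c$ and the formula
\[
A_t(x)=h^{-2}\sum_yB(x,y)\,e^{u_t(x)+u_t(y)}\big(f(x)-f(y)\big).
\]

It remains to compute $\pi_t(A_t)$. Write $e^z=1+z+\psi(z)$ in
\[
\sum_xj_t(x)=\sum_{x,y}B(x,y)\,e^{u_t(y)-v_t(x)}\big(f(x)-f(y)\big).
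\]
By the symmetry of $B$, the constant term vanishes and the linear term equals $\sum_xs_t(x)(Bf-f)(x)$. The remainder has modulus at most $Ch\,\Phi(W_t)\leq CNh^3$. By (A2), uniformly in $t$,
\[
\pi_t(A_t)=\frac{h^{-2}\sum_xj_t(x)}{\sum_x1/\rho_t(x)}=a\,\frac{\int_M\log\rho_t\,\Delta f}{\int_M1/\rho_t}+o(1).
\]
Since $\kappa=a/(1+\theta/2)$, the claim follows from \eqref{eq:mart} and Lemma~\ref{lem:avg}.
\end{proof}

The last ingredient is the standard $H^{-1}$ argument for nonlinear diffusions (see \cite{Vazquez}), combined with a change of clock.

\begin{lem}\label{lem:unique}
On $[0,\tau_*]$, equation \eqref{eq:pde} has at most one weak solution with a given initial value. In the variable $\sigma=\kappa\int_0^\tau Z_{\tau'}^{-1}d\tau'$, it becomes a weak solution $\hat\varrho$ of
\begin{equation}\label{eq:logdiff}
\partial_\sigma\hat\varrho=\Delta\log\hat\varrho,\qquad\text{and}\qquad\tau=\frac1\kappa\int_0^\sigma\Big(\int_M\frac1{\hat\varrho_{\sigma'}}\Big)d\sigma'.
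\end{equation}
\end{lem}
\begin{proof}
Since $Z$ is continuous and positive, the change of variable is a $C^1$ diffeomorphism, and \eqref{eq:logdiff} follows from \eqref{eq:weak}. The function $\hat\varrho$ determines $\tau$, so it is enough to prove uniqueness for $\hat\varrho$.

Let $\hat\varrho$ and $\hat\varrho'$ be two solutions. Expand $\hat\varrho-\hat\varrho'$ and $\log\hat\varrho-\log\hat\varrho'$ in an orthonormal eigenbasis of $-\Delta$, with eigenvalues $0=\beta_0<\beta_1\leq\cdots$. Call the coefficients $b_i(\sigma)$ and $l_i(\sigma)$. Then $b_i(0)=0$ and $db_i/d\sigma=-\beta_il_i$, so $b_0\equiv0$. By Parseval's identity,
\[
\sum_{i\geq1}\frac{b_i(\sigma)^2}{\beta_i}=-2\int_0^\sigma\!\!\int_M(\hat\varrho-\hat\varrho')(\log\hat\varrho-\log\hat\varrho')\leq0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Realize the walks for all $h$ on one probability space, and take any subsequence. Choose a countable family of smooth functions that is dense in $C^2(M)$. Along a further subsequence, the errors in Proposition~\ref{prop:weak}, and those in Lemma~\ref{lem:avg} for $A_t=f$, tend to zero almost surely for every $f$ in the family. Fix an outcome for which they do.

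By \eqref{eq:apriori}, \eqref{eq:gradrho} and (A3), for each $\tau$ the functions $\rho_{\lfloor\tau N/h^2\rfloor}$ are precompact in $L^2$. For $t<t'$, the second bound in \eqref{eq:apriori} gives
\[
\|\rho_{t'}-\rho_t\|_{L^2}^2\leq C\|\rho_{t'}-\rho_t\|_{L^1}\leq\frac CN\sum_{t<i\leq t'}\big(|\xi_i|+|\eta_i|\big)\leq C\sqrt{\frac{(t'-t)h^2}N}.
\]
By the Arzel\`a--Ascoli argument, every subsequence has a further one that converges in $L^2$, uniformly on $[0,\tau_*]$, to a continuous limit. The limit starts from $\varrho_0$ and is bounded above and away from zero. The Riemann sums in Proposition~\ref{prop:weak} have mesh $Lh^2/N\to0$, so the limit satisfies \eqref{eq:weak}.

This proves existence. By Lemma~\ref{lem:unique}, the limit depends neither on the outcome nor on the subsequence, and convergence in probability follows. Finally, $\pi_{\lfloor\tau N/h^2\rfloor}(f)\to\int_Mfp_\tau$ uniformly on $[0,\tau_*]$, so Lemma~\ref{lem:avg} with $A_t=f$ gives the second statement.
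\end{proof}

\section{Applications}

We give two applications. The first concerns \textit{finite networks}: the entropy bound yields the cover time and the equidistribution time of the DRW, and the scaling limit shows that the order $N/\lambda$ of the latter cannot be improved. The second concerns \textit{the limit flow}: we identify it on surfaces, and find the order of the time it takes to fill a well of depth $R$.

\subsection{The time needed to balance a network}
Let $U$ be the uniform law on $V$, let $\mu_T=T^{-1}\sum_{t\leq T}\delta_{X_t}$, and let $T_{\mathrm{cov}}$ be the first time by which every vertex has been visited. Let $t_{\mathrm{hit}}$ be the largest mean hitting time of the chain $B$. Let $\lambda=1-\max(\lambda_2,0)$, where $\lambda_2$ is the second largest eigenvalue of $B$.

\begin{cor}\label{cor:time}
Let $W_0$ be reversible and $K$-tame, with depth $R$. With a constant $C$ that depends only on $K$, for every $T\geq1$,
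\[
\E\,\|\mu_T-U\|_{\TV}^2\leq\frac{CN(1+R)}{\lambda T},\qquad \E\,T_{\mathrm{cov}}\leq CN(1+R)\,t_{\mathrm{hit}} .
\]
\end{cor}
\begin{proof}
We use the entropy inequality $\E_\PP Y\leq\KL(\PP\|\QQ)+\log\E_\QQ e^Y$.

For $f:V\to[0,1]$ and $\epsilon>0$, the Hoeffding inequality of Le\'on and Perron \cite{LeonPerron} implies that the stationary chain $B$ satisfies $\mu_T(f)\geq U(f)+\epsilon$ with probability at most $e^{-\lambda T\epsilon^2}$. A fixed starting vertex costs a factor $N$, so
\begin{equation}\label{eq:hoeff}
\QQ\big(\mu_T(f)\geq U(f)+\epsilon\big)\leq Ne^{-\lambda T\epsilon^2}.
\end{equation}
Let $Y=\frac12\lambda T\|\mu_T-U\|_{\TV}^2$. A union bound over the subsets of $V$ gives $\QQ(Y\geq y)\leq4^Ne^{-2y}$. Hence $\E_\QQ e^Y\leq1+4^N$, and the first bound follows from Theorem~\ref{thm:entropy}.

By the Markov property, $\QQ(T_{\mathrm{cov}}>1+k\lceil2t_{\mathrm{hit}}\rceil)\leq N2^{-k}$. Thus $Y=c\,T_{\mathrm{cov}}/t_{\mathrm{hit}}$ satisfies $\E_\QQ e^Y\leq CN$ for a small absolute constant $c$, which gives the second bound.
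\end{proof}

By \eqref{eq:basic}, $B(x,y)$ is within a factor $e^K$ of $\sqrt{W_0(x,y)W_0(y,x)}$. Hence $\lambda$ and $t_{\mathrm{hit}}$ can be estimated from $W_0$, without computing the scaling.

As an example, take the path $\{1,\ldots,N\}$ with $W_0(x,x-1)=5/16$, $W_0(x,x+1)=3/16$, and the rest of each row on the diagonal. From vertex $1$, the unmodified walk needs a mean time of order $(5/3)^N$ to reach vertex $N$. Here $\dB(W_0)=1/4$, $R=O(N)$ and $t_{\mathrm{hit}}=O(N^2)$. By Lemma~\ref{lem:tame}(ii), the DRW covers the path in mean time $O(N^4)$.

More generally, let $P$ be any irreducible reversible transition matrix. Then $W_0=(1-\frac1{4N})I+\frac1{4N}P$ satisfies Lemma~\ref{lem:tame}(ii) with $\vartheta=1/2$. If the nonzero entries of $P$ are at least $\delta$, then $R\leq N\log(1/\delta)$ and $t_{\mathrm{hit}}=O(N^3/\delta)$. The mean cover time of the DRW is therefore polynomial in $N$ and $1/\delta$, whatever the landscape.

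\begin{cor}\label{cor:sharp}
In the setting of Theorem~\ref{thm:limit}, where $K$ and $R$ stay bounded, let $\varrho_0$ be nonconstant. There are $c>0$ and times $T\geq cN/\lambda$ such that $\PP(\|\mu_T-U\|_{\TV}\geq c)\to1$. Moreover, $\KL(\PP\|\QQ)\geq cN$ for small $h$.
\end{cor}
\begin{proof}
Choose a smooth $f:M\to[0,1]$ with $\int fp_0>\int f$. By continuity and Theorem~\ref{thm:limit}, there are $\tau,\epsilon>0$ such that, for $T=\lfloor\tau N/h^2\rfloor$, the event $\{\mu_T(f)\geq U(f)+\epsilon\}$ has $\PP$-probability tending to one. By (A3), $\lambda T\geq cN$. By \eqref{eq:hoeff}, the same event has $\QQ$-probability at most $e^{-c'N}$, for some $c'>0$ and all small $h$. Apply the entropy inequality to $c'N$ times its indicator.
\end{proof}

\begin{rem}\label{rem:traps}
Neither hypothesis of Corollary~\ref{cor:time} can simply be dropped. Suppose that $W_0(1,1)\geq7/8$, and that the off-diagonal entries of row $1$ and of column $1$ each sum to at most $\delta/8$, where $\delta\leq1/2$. Start the agent at $1$, and call these two sums $o_t$ and $i_t$ at time $t$. While the agent stays at $1$,
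\[
i_1\leq\delta/7,\qquad o_t\leq\frac{o_{t-1}}{1-i_t},\qquad i_{t+1}\leq\frac{i_t}{1-o_t}.
\]
By induction, $i_t,o_t\leq\frac\delta7(1-\delta)^{-t}\leq2\delta/7$ for $t\leq1/(2\delta)$. With probability at least $6/7$, the agent does not move in this time.

This applies to $W_0=\begin{psmallmatrix}1&\delta\\ \delta&\delta^2\end{psmallmatrix}$, which is reversible with $R=0$ and $\lambda=1$, but is not tame uniformly in $\delta$.

It also applies, with $\delta=e^{-N}$, to a directed cycle with loops of weight $7/8$ and edges of weight $1/8$, in which the two edges at vertex $1$ are reduced to $\delta/8$. This matrix satisfies the two inequalities of Lemma~\ref{lem:tame}(ii). Its doubly stochastic scaling moves forward with probability $1/(1+7e^2)$, so $t_{\mathrm{hit}}=O(N)$, and its potentials are $O(N)$. The cover time of the DRW is nevertheless exponential in $N$.
\end{rem}

\subsection{Ricci flow on surfaces and the role of the depth $R$}
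Let $\varrho_0$ be smooth. The equation in \eqref{eq:logdiff} is uniformly parabolic between $\min\varrho_0$ and $\max\varrho_0$. By classical theory it has a smooth solution for all times, which stays in that range (see \cite{Vazquez}, and \cite{Cao,Hamilton} for surfaces). By Lemma~\ref{lem:unique}, this solution is the limit in Theorem~\ref{thm:limit}, read in the clock $\sigma$.

\begin{cor}\label{cor:ricci}
If $M$ is a surface, the metrics $g_\sigma=\hat\varrho_\sigma\,g$ produced by the DRW satisfy
\[
\partial_\sigma g_\sigma=-2\,\Ric(g_\sigma)+2\,\Ric(g).
\]
When $g$ is flat, as for the square grid, this is Hamilton's Ricci flow. Every Ricci flow on a two-dimensional torus with smooth initial metric arises in this way.
\end{cor}
\begin{proof}
In dimension two, $\Ric(\varrho g)=\Ric(g)-\frac12(\Delta\log\varrho)\,g$, so the displayed equation is \eqref{eq:logdiff}. By uniformization, every smooth metric on a two-dimensional torus has the form $\varrho_0g$, with $g$ flat and of unit area. Remark~\ref{rem:manifold} provides a discretization of $g$.
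\end{proof}

For a curved $g$ this is, in complex dimension one, the flow with prescribed Ricci form studied by Cao \cite{Cao}. In both cases the area that the evolving metric assigns to the cell of $x$ is inversely proportional to $\pi_t(x)$. On the flat torus, therefore, the visits become uniform exactly when the metric becomes flat.

Finally, in every dimension, the worst-case time in which the limit flow removes a bias is linear in the depth. This is the same dependence on $R$ as in Corollary~\ref{cor:time}.

\begin{prop}\label{prop:depth}
Let $\varrho_0$ be smooth, let $R=\log(\max\varrho_0/\min\varrho_0)$, and let $\beta_1$ be the first positive eigenvalue of $-\Delta$. The limiting density $p_\tau$ of the agent satisfies
\[
\int_0^\infty\|p_\tau-1\|_{L^1}^2\,d\tau\leq\frac R{\kappa\beta_1}.
\]
Conversely, there are a ball $O\subset M$ and constants $c,C>0$, depending only on $M$ and $\kappa$, with the following property. For every $R\geq1$, some smooth $\varrho_0$ of depth $R$ gives $\int_Op_\tau\leq CRe^{-R/2}$ for all $\tau\leq cR$.
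\end{prop}
\begin{proof}
Integration by parts, the Poincar\'e inequality and the Cauchy--Schwarz inequality give
\[
\frac d{d\tau}\int_M\log\varrho_\tau=4\kappa\int_M|\nabla\sqrt{p_\tau}|^2\geq4\kappa\beta_1\Big(1-\Big(\int_M\sqrt{p_\tau}\Big)^2\Big)\geq\kappa\beta_1\|p_\tau-1\|_{L^1}^2 .
\]
The quantity $\int\log\varrho_\tau$ varies by at most $R$, which proves the first claim.

For the converse, fix smooth nonzero functions $\chi_1,\chi_2:M\to[0,1]$ with disjoint supports, and with $\chi_2=1$ on a ball $O$. Choose $1\leq\varrho_0\leq e^R$, equal to $1$ on the support of $\chi_1$ and to $e^R$ on the support of $\chi_2$.

For $C_1>\max(2|\nabla\chi_1|^2-2\chi_1\Delta\chi_1)$, the function $(2+C_1\sigma)\chi_1^{-2}$ is a strict supersolution of \eqref{eq:logdiff} on $\{\chi_1>0\}$. It starts above $\hat\varrho$ and blows up at the boundary of this set, so it stays above $\hat\varrho$ by the maximum principle. Hence $Z\geq c/(1+\sigma)$, and \eqref{eq:logdiff} gives $\tau\geq c\log(1+\sigma)$. For a smaller $c$, the condition $\tau\leq cR$ thus implies $1+\sigma\leq e^{R/4}$.

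Since $0\leq\log\hat\varrho\leq R$, testing \eqref{eq:logdiff} against $\chi_2$ gives $\int\chi_2(e^R-\hat\varrho_\sigma)\leq CR\sigma$. Also, $1\leq\hat\varrho\leq e^R$ implies $1/\hat\varrho\leq e^{-R}(1+e^R-\hat\varrho)$. For $\tau\leq cR$ we conclude that
\[
\int_Op_\tau\leq\frac1Z\int_M\frac{\chi_2}{\hat\varrho_\sigma}\leq C(1+\sigma)(1+R\sigma)e^{-R}\leq CRe^{-R/2}.\qedhere
\]
\end{proof}

\end{document}
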